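\documentclass[10pt]{article}
\usepackage[total={6in,9.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{microtype}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\def\Re{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\E{\mathbf{E}}
\def\F{\mathbf{F}}
\def\I{\mathbf{I}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\R{\mathbf{R}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\op}{\mathrm{op}}
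\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sum-of-Squares Proof of the Linear Convergence of HyDeFuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperspectral fusion recovers a sharp image with many bands from a blurred image with many bands and a sharp image with few. The HyDeFuse algorithm of Kumar, Unni, and Chaudhury does this by alternating a gradient step with a cascade of two kernel denoisers. Their main theorem says that the update is a contraction, so that the iterates converge linearly from any starting point. The known proofs of this and related results study the eigenvalues and fixed points of the individual operators. In this work, we give a shorter proof that uses no spectral theory. We reverse the order of the denoiser and the gradient step by taking the adjoint. Expanding two squares then shows that each band loses at least an explicit sum of squares, which vanishes only when the band is zero. The proof starts from the definition of the weights and covers the full range of step sizes. The same sum of squares gives a bound on the contraction factor in terms of local quantities.
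\end{abstract}

\section{Introduction}

A hyperspectral (HS) sensor resolves the spectrum of a scene finely but its geometry coarsely, and a multispectral (MS) sensor does the opposite. HS-MS fusion estimates an image that is fine in both respects from one observation of each kind. The observations do not determine this image, so some regularization is needed.

In the Plug-and-Play (PnP) method~\cite{sreehari}, the regularization comes from a denoiser placed inside an iterative solver. The resulting iteration need not minimize any objective, and its convergence requires a separate argument. Kumar, Unni, and Chaudhury~\cite{hydefuse} proposed a PnP fusion algorithm, HyDeFuse, and proved that its update is a contraction. This paper gives a simpler proof of their theorem.

\subsection{Literature review}

The symmetric kernel weights used in HyDeFuse go back to Sreehari et al.~\cite{sreehari}. For single-band images, Athalye et al.~\cite{athalye} showed that such weights make the PnP update a contraction. Their tool is a product lemma, which in the form given by Sinha et al.~\cite[Lemma~1]{sinha25} reads as follows: if two self-adjoint operators on a finite-dimensional space have spectra in $(-1,1]$ and share no nonzero fixed point, then their product has norm less than one. The latter paper also bounds the contraction factor using the spectral gap of the denoiser. The proof in~\cite{hydefuse} adapts this approach to fusion.

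These works use positive semidefinite weights. That requirement was dropped in recent work on trainable denoisers for other PnP schemes~\cite{sinha26,mukherjee}. In particular, Mukherjee et al.~\cite{mukherjee} treat multichannel images by applying the Perron--Frobenius theorem for primitive matrices to each channel and then invoking the product lemma.

\subsection{Motivation}

Neither the denoiser nor the gradient step is in general a contraction. The first preserves constant images, and the second preserves images that the sensors cannot see. The spectral approach handles this by locating the spectrum of each operator, identifying its fixed points, and diagonalizing it to show that all other vectors become shorter. However, the amount by which each operator shortens a vector can be read from its definition. It is therefore natural to add the two amounts and check that the total is positive.

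\subsection{Contribution}

\begin{enumerate}
\item \textbf{Elementary proof}. We prove~\cite[Theorem~1]{hydefuse} for the same algorithm, norm, and step sizes. No eigenvalues or fixed-point subspaces appear. Beyond basic properties of norms, we use only the compactness of the unit sphere and the contraction mapping theorem.

\item \textbf{Explicit rate}. As a by-product, we bound the contraction factor, for a nonnegative blur, in terms of the step size, the blur width, the sampling stride, and the smallest weight between neighboring pixels. This bound is not needed for the main theorem.
\end{enumerate}

\subsection{Organization}

Sections~\ref{sec:back} and~\ref{sec:algo} recall the model and the algorithm from~\cite{hydefuse}. Section~\ref{sec:analysis} proves the theorem and compares the proof with earlier ones. The short computations behind the propositions are collected in Section~\ref{appendix}.

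\section{Background}
\label{sec:back}

\subsection{Forward Model}

An image is stored as a matrix with one row per pixel and one column per band. The unknown image has $N_m$ pixels on a rectangular grid. It is written as $\X\E$, where $\X \in \Re^{N_m \times L_s}$ is to be estimated and $\E \in \Re^{L_s \times L_h}$ is a given matrix with $\E\E^\top = \I$. Up to noise, the HS and MS observations are
\[
\Y_h = \A\X\E, \qquad \Y_m = \X\E\R .
\]
Here $\R$ is the spectral response of the MS sensor, and $\A = \mathbf{S}\B$ is a normalized blur $\B$ followed by a subsampling $\mathbf{S}$. Both $\B$ and $\mathbf{S}$ preserve constant intensities. Hence, writing $\e$ for an all-ones vector of any length,
\begin{equation}
\label{eq:Ae}
\A\e = \e .
\end{equation}

\subsection{Definitions and Notations}

Let $\bbH = \Re^{N_m \times L_s}$, and let $\x_b$ denote the $b$-th column (band) of $\X \in \bbH$. For matrices and vectors of any size, we put $\langle \X,\Y\rangle = \tr(\X^\top \Y)$ and $\|\X\|^2 = \langle \X,\X\rangle$. The norm of a linear map $\cS$ is
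\[
\|\cS\|_{\op} = \max_{\|\X\|=1} \|\cS(\X)\| = \max_{\|\X\|=\|\Y\|=1} \langle \cS(\X),\Y\rangle .
\]
The second expression shows that $\cS$ and its adjoint have the same norm. For a matrix $\M$, we have $\|\M\X\| \leqslant \|\M\|_{\op}\|\X\|$ column by column, and $\|\X\M\| \leqslant \|\M\|_{\op}\|\X\|$ row by row.

A matrix $\M$ is stochastic if its entries are nonnegative and $\M\e=\e$. We write $i \sim j$ if the pixels $i$ and $j$ are \emph{equal or adjacent}, horizontally or vertically.

A map $\cT:\bbH\to\bbH$ is a contraction with factor $\mu\in[0,1)$ if $\|\cT(\X)-\cT(\X')\| \leqslant \mu\|\X-\X'\|$ for all $\X,\X'$. By the contraction mapping theorem~\cite[Theorem~1.48]{bauschke}, such a map has exactly one fixed point.

\section{Fusion Algorithm}
\label{sec:algo}

\subsection{Plug-and-Play Framework}

Given a step size $\gamma>0$, a parameter $\lambda \geqslant 0$, and a starting point $\X_0\in\bbH$, HyDeFuse computes
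\begin{equation}
\label{eq:iter}
\X_{k+1} = \cT(\X_k), \qquad \cT(\X) := \cD\big(\X - \gamma\nabla\ell(\X)\big),
\end{equation}
where $\cD$ is the denoiser defined below and
\[
\ell(\X) = \frac12\|\A\X\E - \Y_h\|^2 + \frac{\lambda}{2}\|\X\E\R - \Y_m\|^2 .
\]
Put $\F = \sqrt{\lambda}\,\E\R$. Because $\E\E^\top=\I$, we have $\nabla\ell(\X) = \cK(\X) + \nabla\ell(\0)$, where
\[
\cK(\X) = \A^\top\!\A\X + \X\F\F^\top .
\]
As in~\cite{hydefuse}, the admissible step sizes are $0<\gamma<2/\beta$, where
\[
\beta = \|\A\|_{\op}^2 + \|\F\|_{\op}^2 = \sigma_{\max}(\A)^2 + \lambda\,\sigma_{\max}(\E\R)^2 .
\]

\subsection{Kernel Denoiser}

The denoiser is the cascade $\cD = \cV\circ\cW$, where
\[
\cW(\X) = \W\X, \qquad \cV(\X) = \big[\W^{(1)}\x_1 \ \cdots \ \W^{(L_s)}\x_{L_s}\big].
\]
The weight matrices $\W$ and $\W^{(b)}$ are built from the kernels
\[
\K_{ij} = h(i-j)\sum_{c=1}^{C}\phi_1(\p_i-\z_c)\,\phi_1(\p_j-\z_c),
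\qquad
\K^{(b)}_{ij} = h(i-j)\,\phi_2\big(\p^{(b)}_i-\p^{(b)}_j\big).
\]
Here $\phi_1,\phi_2$ are Gaussians, $\p_i$ and $\p_i^{(b)}$ are patches around pixel $i$, and the $\z_c$ are cluster centroids. The window $h \geqslant 0$ is a symmetric hat function extending beyond its central pixel, so that $h(i-j)>0$ for $i\sim j$. As in the analysis of~\cite{hydefuse}, the patches and centroids stay fixed during the iterations, which makes $\cD$ linear.

The kernel $\K$ is normalized by setting $\D = \diag(\K\e)$ and
\begin{equation}
\label{eq:W}
\W = \frac1\nu\widehat{\K} + \diag\Big(\e - \frac1\nu\widehat{\K}\e\Big),
\qquad
\widehat{\K} = \D^{-\frac12}\K\D^{-\frac12},
\qquad
\nu = \max_i\,(\widehat{\K}\e)_i .
\end{equation}
The same formula produces $\W^{(b)}$ from $\K^{(b)}$. We need only the following entrywise properties.

\begin{prop}
\label{prop:weights}
Each of $\W,\W^{(1)},\ldots,\W^{(L_s)}$ is symmetric and stochastic, and its $(i,j)$ entry is positive whenever $i\sim j$.
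\end{prop}

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Fixed-Point Analysis}

The observations cancel when we subtract two values of $\cT$. Indeed, $\cT(\X)-\cT(\X') = \cP(\X-\X')$, where
\[
\cP = \cV\circ\cW\circ\cG, \qquad \cG(\X) = \X - \gamma\cK(\X).
\]
Our task is thus to show that $\|\cP\|_{\op}<1$.

\subsection{Constituent Operators}

The next two statements measure how much the squared norm drops under averaging and under a gradient step. Each comes from expanding a square.

\begin{prop}
\label{prop:average}
If $\M$ is symmetric and stochastic and $\y=\M\x$, then
\[
\|\y\|^2 = \|\x\|^2 - \sum_{i,j}\M_{ij}(x_j-y_i)^2 .
\]
\end{prop}

\begin{prop}
\label{prop:gradient}
If $0<\gamma<2/\beta$, then $\alpha := \gamma(2-\gamma\beta)$ is positive and
\[
\|\cG(\Y)\|^2 \leqslant \|\Y\|^2 - \alpha\|\A\Y\|^2 \qquad (\Y\in\bbH).
\]
\end{prop}

\subsection{Linear Convergence}

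The drop in Proposition~\ref{prop:gradient} is a sum over the bands of the input, although $\cG$ itself mixes the bands. So if $\cG$ is applied last, the two drops can be added band by band. Taking the adjoint puts the operators in this order.

\begin{thm}[{\cite[Theorem~1]{hydefuse}}]
\label{thm:main}
Let $0<\gamma<2/\beta$. Then $\cT$ is a contraction with some factor $\mu<1$. It has a unique fixed point $\X^*$, and for every $\X_0\in\bbH$ the iterates~\eqref{eq:iter} satisfy $\|\X_k-\X^*\| \leqslant \mu^k\|\X_0-\X^*\|$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:average}, applied to each band, gives $\|\cV\|_{\op}\leqslant 1$. The operators $\cW$ and $\cG$ are self-adjoint, being sums of left or right multiplications by symmetric matrices. Therefore
\[
\|\cP\|_{\op} \leqslant \|\cW\circ\cG\|_{\op} = \|\cG\circ\cW\|_{\op}.
\]
By Proposition~\ref{prop:gradient} with $\Y=\W\X$, followed by Proposition~\ref{prop:average},
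\begin{equation}
\label{eq:drop}
\|\cG(\W\X)\|^2 \leqslant \|\X\|^2 - \sum_{b} q(\x_b),
\end{equation}
where $q$ is the quadratic form
\begin{equation}
\label{eq:q}
q(\x) = \sum_{i,j}\W_{ij}(x_j-y_i)^2 + \alpha\|\A\y\|^2, \qquad \y := \W\x .
\end{equation}
Suppose that $q(\x)=0$. The first term gives $x_i=y_i=x_j$ for all $i\sim j$. As the grid is connected, $\x=\y=t\e$ for some $t\in\Re$. The second term and~\eqref{eq:Ae} then give $t=0$.

Thus $q$ is positive on the unit sphere, and so has a minimum $\delta>0$ there. By~\eqref{eq:drop}, $\|\cG(\W\X)\|^2\leqslant(1-\delta)\|\X\|^2$ for all $\X$. Hence $\delta \leqslant 1$, and $\cT$ is a contraction with factor $\mu=\sqrt{1-\delta}$. The contraction mapping theorem provides the unique fixed point $\X^*$, and $\|\X_{k+1}-\X^*\|\leqslant\mu\|\X_k-\X^*\|$ gives the rate.
\end{proof}

Since $q$ is explicit, we can also estimate its minimum.

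\begin{prop}
\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\A$ has nonnegative entries. Partition the grid into rectangles of at most $n$ pixels, each containing the support of some row of $\A$, and let $w=\min_{i\sim j}\W_{ij}$. Then
\[
\|\cP\|_{\op}^2 \leqslant 1-\Big(\frac{n}{\alpha}+\frac{2n^2}{w}\Big)^{-1}.
\]
\end{prop}

The partition with a single rectangle is always allowed and gives $n=N_m$. For a $p\times p$ blur sampled with stride $d$, every rectangle with sides at least $p+d$ contains the support of a row of $\A$. Any image at least this large can be cut into rectangles with sides between $p+d$ and $2(p+d)$. We can then take $n=4(p+d)^2$, whatever the number of pixels or bands. The weight $w$ can be very small across an edge in the image, so the bound should not be read as a prediction of the observed rate.

\subsection{Discussion}

The proof in~\cite{hydefuse} passes through six propositions and a lemma. It uses Bochner's theorem to show that $\W$ is positive semidefinite, the Perron--Frobenius theorem to find the fixed points of $\cW$, the Baillon--Haddad theorem to control $\cG$, and the spectral theorem to show that only fixed points keep their norm. A case analysis then combines the two operators. That proof can be shortened with known arguments, since Baillon--Haddad is avoided in~\cite{athalye,sinha25} and positive semidefiniteness in~\cite{sinha26,mukherjee}. The shortened proof still rests on Perron--Frobenius theory, the spectral theorem, and the product lemma. Inequality~\eqref{eq:drop} takes the place of all three.

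We keep two observations from the earlier work: the outer denoiser $\cV$ can be discarded~\cite{hydefuse}, and the reason for contraction is that $\A$ does not annihilate constants~\cite{athalye}. The two expansions are also classical. Proposition~\ref{prop:average} is the law of total variance, and a version with pairwise differences is used for distributed averaging by Nedi\'c et al.~\cite{nedic}. Proposition~\ref{prop:gradient} is the usual estimate for a step of the Landweber iteration. The proof of Proposition~\ref{prop:rate} is a path argument of the kind used for Poincar\'e inequalities~\cite{diaconis}. Our contribution is to combine the expansions, through the adjoint, into the single-band form~\eqref{eq:q}.

The proof loses no generality. It applies to any symmetric stochastic $\W$ with a positive diagonal and a connected graph, on reading $i\sim j$ as $\W_{ij}>0$. This includes every positive semidefinite, stochastic, irreducible matrix, which is the class used in~\cite{hydefuse}, because a zero diagonal entry in such a matrix would force a zero row. The proof also covers the other cascades mentioned in~\cite{hydefuse}, such as $\cW\circ\cV$. We discard every denoiser except the one applied first. If that one is $\cV$, we use $\W^{(b)}$ in~\eqref{eq:q} for band $b$ and take the smallest of the resulting values of $\delta$.

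\section{Conclusion}

We reduced the linear convergence of HyDeFuse to the positivity of one sum of squares on single-band images. Its first term vanishes only for constant bands, and its second term rules out the nonzero constants. The argument uses only the symmetry, the row sums, and the signs of the weights, and it leads to an explicit rate without any spectral information about the denoiser.

\section{Appendix}
\label{appendix}

\subsection{Proof of Proposition~\ref{prop:weights}}

Gaussians are positive and even, so each kernel is symmetric, nonnegative, and positive at $(i,j)$ for $i\sim j$. Hence $\D$ has a positive diagonal, and $\widehat{\K}/\nu$ has the same three properties. The diagonal term in~\eqref{eq:W} is nonnegative by the choice of $\nu$, and it brings every row sum to one. \qed

\subsection{Proof of Proposition~\ref{prop:average}}

The rows and columns of $\M$ sum to one, and $\sum_j\M_{ij}x_j=y_i$. Therefore
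\[
\sum_{i,j}\M_{ij}(x_j-y_i)^2 = \sum_j x_j^2 - 2\sum_i y_i^2 + \sum_i y_i^2 = \|\x\|^2-\|\y\|^2,
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:gradient}}

Let $s=\langle\Y,\cK(\Y)\rangle=\|\A\Y\|^2+\|\Y\F\|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\cK(\Y)\| \leqslant \|\A\|_{\op}\|\A\Y\| + \|\F\|_{\op}\|\Y\F\| \leqslant \sqrt{\beta s}.
\]
Hence $\|\cG(\Y)\|^2 = \|\Y\|^2-2\gamma s+\gamma^2\|\cK(\Y)\|^2 \leqslant \|\Y\|^2-\alpha s$. The result follows since $\alpha>0$ and $s\geqslant\|\A\Y\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

Let $\x\in\Re^{N_m}$ and $\y=\W\x$. Fix a rectangle and number its $m\leqslant n$ pixels row by row in alternating directions, so that consecutive pixels are adjacent. Let $d_1,\ldots,d_{2m-1}$ be the successive differences of the sequence
\[
x_1,\ y_1,\ x_2,\ y_2,\ \ldots,\ x_m,\ y_m .
\]
Up to sign, these are the numbers $x_j-y_i$ for distinct ordered pairs $(i,j)$ in the rectangle with $i\sim j$.

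Choose a row of $\A$ supported in the rectangle, and let $u$ be the corresponding entry of $\A\y$. By nonnegativity and~\eqref{eq:Ae}, $u$ is a convex combination of $y_1,\ldots,y_m$. Thus $|x_i|\leqslant|u|+\sum_r|d_r|$ for $1\leqslant i\leqslant m$, and the Cauchy--Schwarz inequality gives
\[
\sum_{i=1}^m x_i^2 \leqslant n\Big(\frac1\alpha+\frac{2n}{w}\Big)\Big(\alpha u^2+w\sum_r d_r^2\Big).
\]
Different rectangles use different pairs $(i,j)$ and different rows of $\A$, so the last factor, summed over all rectangles, is at most $q(\x)$. Hence $\|\x\|^2\leqslant(n/\alpha+2n^2/w)\,q(\x)$. This shows that $\delta\geqslant(n/\alpha+2n^2/w)^{-1}$ in the proof of Theorem~\ref{thm:main}, where we obtained $\|\cP\|_{\op}^2\leqslant 1-\delta$. \qed

\end{document}
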